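# Policy Optimization with Time-Invariant Linear MPC: Spurious Minima and How Stochastic Backpropagation Escapes Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for gradient-based tuning of model predictive control (MPC) concern critical points of the closed-loop cost. We determine when such a point is an optimal controller, if one MPC is used at every time step and its convex cost-to-go term can be tuned freely. The plant is linear and Schur stable, with polytopic input constraints and input directions in the range of the state matrix. The cost is discounted, smooth and strongly convex, the noise is bounded with a Lipschitz density, and the initial state has a positive density.

We prove that a critical point is optimal among all causal controllers if and only if its discounted closed-loop sensitivities are bounded in mean square. They decay geometrically at the optimum and grow geometrically at every other critical point. We construct a suboptimal local minimizer, so both cases occur. We then show that this growth expels stochastic backpropagation, when it is run with an exact model, geometric episode lengths, unclipped gradients and stepsizes $k^{-1/2+o(1)}$. Almost surely, if the iterates converge and a convexity safeguard acts only finitely often, the limit is globally optimal. Convergence itself is not proved.

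## I. Introduction

Model predictive control selects each input by solving an optimization problem, and its performance depends on how well the cost of that problem accounts for the future. A suitably modified cost can reproduce the optimal policy [1]. Differentiable optimization allows one to search for such a cost by gradient descent [2], [3].

The convergence of this search has been studied by Zuliani, Balta and Lygeros. They treat known dynamics in [4] and inexact models in [5]. In [6], the starting point of this paper, they combine backpropagation along noisy trajectories with recursive identification. Non-asymptotic guarantees for a related policy gradient method appear in [7]. All of these results concern critical points and leave open whether the tuned controller is optimal, a caveat repeated in recent applications [8].

Without constraints, every stabilizing critical point of the linear quadratic regulator is optimal [9]. Bhandari and Russo [10] extend this to policy classes that are closed under policy improvement and whose one-step problems have no suboptimal stationary points. On a finite horizon with separate parameters for each stage, they replace closure by backward induction. Neither argument is available for a time-invariant constrained MPC. There is no last stage, the cost-to-go of a suboptimal MPC need not be convex, and active constraints remove directions from the gradient [11].

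A seemingly unrelated difficulty is that the Jacobian products formed by backpropagation can explode, which degrades gradient estimates [12], [13]. We show that, for linear plants with convex costs and under Assumptions 1–3 below, the two difficulties coincide. Our contributions are threefold:

i) A critical point with respect to the cost-to-go term is globally optimal exactly when its sensitivities do not explode (Theorem 1).

ii) Stochastic backpropagation with an exact model and slowly decaying stepsizes cannot remain near a suboptimal design, unless a safeguard intervenes infinitely often (Theorem 2).

iii) Suboptimal local minimizers exist, even though the cost-to-go term is unrestricted (Theorem 3).

The first result is a constrained, stochastic counterpart of the fact that the stabilizing solution of a Riccati equation is the optimal one [14]. The second has the form of the avoidance theorem in [15], but it also excludes local minima. Its proof uses two known ideas: random linear recursions produce power-law tails [16], and heavy-tailed gradient noise can cause escape from local minima [17]. What is new here, to our knowledge, is that at a critical point suboptimality itself forces the heavy tails.

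Sections II and III give preliminaries and the problem. Section IV describes the method, and Section V analyzes it. Section VI presents the spurious minimizer and treats finitely many parameters. The two longer proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm. "Almost everywhere" (a.e.) refers to Lebesgue measure. A *test function* is a smooth function with compact support. The positive constants $c$ and $C$ may change from line to line.

## II. Preliminaries

Let $\mathcal U\subset\mathbb R^{n_u}$ be a compact polytope with nonempty interior, and let $\Pi$ be the projection onto it. For $u\in\mathcal U$, let $P_u$ be the orthogonal projector onto the subspace parallel to the smallest face containing $u$. We use three standard facts.

- **(P1)** $P_{\Pi(s)}(s-\Pi(s))=0$ for every $s$.
- **(P2)** Outside a finite union of hyperplanes, $P_{\Pi(s)}$ is locally constant and is the Jacobian of $\Pi$.
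- **(P3)** Near $u$, the set $\mathcal U$ coincides with $u$ plus its tangent cone. Moreover, $\operatorname{range}P_u\subseteq\operatorname{range}P_{u'}$ for all $u'\in\mathcal U$ near $u$.

We also use two results from probability [18, Section 4.3].

- **(M1)** Let the events $E_k$ be adapted to a filtration $(\mathcal G_k)$. Almost surely, infinitely many $E_k$ occur if and only if $\sum_k\mathbb P(E_k\mid\mathcal G_{k-1})=\infty$.
- **(M2)** Almost surely, a martingale with uniformly bounded increments either converges to a finite limit or has $\limsup=+\infty$ and $\liminf=-\infty$.

## III. Problem formulation

We consider the system and cost

$$
x_{t+1}=Ax_t+Bu_t+w_t,\quad u_t\in\mathcal U,\qquad
\mathcal C=\mathbb E\sum_{t\ge0}\gamma^t\Big(q(x_t)+\tfrac12\|u_t\|^2\Big),\tag{1}
$$

with $\gamma\in(0,1)$. Any positive definite input weight can be brought to this form by changing input coordinates. The next three assumptions hold throughout.

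**Assumption 1.** $A$ is Schur stable, $B$ has full column rank, and $\operatorname{range}B\subseteq\mathcal Y:=\operatorname{range}A$.

The range condition holds whenever $A$ is invertible, as it is for an exactly sampled plant without delay.

**Assumption 2.** The $w_t$ are i.i.d. with a compactly supported Lipschitz density $\nu$. The state $x_0$ is independent of them, has an everywhere positive density, and has finite moments of all orders.

**Assumption 3.** The function $q$ is $\mu_q$-strongly convex and has a Lipschitz gradient.

Convex state constraints can enter $q$ through a squared distance penalty.

Let $\mathcal V_{\mu,L}$ be the set of $\mu$-strongly convex functions $V:\mathcal Y\to\mathbb R$ with $L$-Lipschitz gradient and $\|\nabla V(0)\|\le L$. A *design* is an element of $\mathcal V:=\bigcup_{0<\mu\le L}\mathcal V_{\mu,L}$. It defines the controller and the predicted state

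$$
\pi(x)=\operatorname*{argmin}_{u\in\mathcal U}\ \tfrac12\|u\|^2+V(Ax+Bu),\qquad y(x)=Ax+B\pi(x).\tag{2}
$$

A linear MPC of any horizon, with positive definite quadratic weights and quadratically penalized slack variables, takes this form after its later moves are eliminated. In that case $V$ is piecewise quadratic.

Write $\mathcal C(V)$ for the closed-loop cost and $v(x)$ for its value given $x_0=x$. Define

$$
W(y)=\gamma\,\mathbb E\,v(y+w),\qquad Q(x,u)=\tfrac12\|u\|^2+W(Ax+Bu),\qquad m=\sum_{t\ge0}\gamma^t\operatorname{Law}(x_t).
$$

Thus $V$ is the cost-to-go assumed by the MPC, and $W$ is the one it incurs. Every admissible input sequence gives $\|x_t\|\le C(1+\|x_0\|)$. Telescoping the relation $v(x)=q(x)+Q(x,\pi(x))$ yields the performance difference identity [19]: any causal controller with trajectory $(x'_t,u'_t)$ and cost $\mathcal C'$ satisfies

$$
\mathcal C'-\mathcal C(V)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[Q(x'_t,u'_t)-Q(x'_t,\pi(x'_t))\big].\tag{3}
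$$

We call $V$ *optimal* if $\mathcal C(V)$ equals the infimum $\mathcal C^\star$ over all causal controllers.

Optimal designs exist. The optimal value function $v^\star$ is an infimum over noise-adapted inputs of a jointly convex functional whose curvature in $x_0$ is uniformly bounded. Hence $v^\star-q$ is convex and $\nabla v^\star$ is Lipschitz. The restriction of $W^\star=\gamma\mathbb E v^\star(\cdot+w)$ to $\mathcal Y$ is therefore a design, and it is optimal by dynamic programming.

Applying (3) at this design shows that every optimal design has the same controller a.e., and hence everywhere by continuity. In particular, $W=W^\star$ is convex at every optimal design.

## IV. Proposed method

### A. Computing sensitivities using backpropagation

The optimality condition of (2) is

$$
\pi(x)=\Pi\big(-B^\top\nabla V(y(x))\big).\tag{4}
$$

Call $x$ *regular* if $\nabla V$ is differentiable at $y(x)$ and the argument of $\Pi$ in (4) avoids the hyperplanes of (P2). Set

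$$
P(x)=P_{\pi(x)},\qquad g(x)=\nabla_uQ(x,\pi(x))=\pi(x)+B^\top\nabla W(y(x)).
$$

**Lemma 1.** The following hold for $V\in\mathcal V_{\mu,L}$ and test functions $\varphi$ on $\mathcal Y$, with constants uniform over $\mathcal V_{\mu,L}$.

(a) The map $\pi$ is Lipschitz, and a.e. $x$ is regular. At regular points, with $\Gamma=P(I+PB^\top\nabla^2V(y)BP)^{-1}P$,

$$
K:=D\pi=-\Gamma B^\top\nabla^2V(y)A,\qquad
d:=\partial_\epsilon\pi_{V+\epsilon\varphi}\big|_{\epsilon=0}=-\Gamma B^\top\nabla\varphi(y).\tag{5}
$$

Moreover, $cP\preceq\Gamma\preceq P$ and $K=PK$.

(b) The function $v$ is locally Lipschitz, $W$ is $C^1$, and $|v(x)|+|W(x)|+\|\nabla W(x)\|\le C(1+\|x\|^2)$.

(c) Suppose $V_j\in\mathcal V_{\mu,L}$ and $\nabla V_j\to\nabla V$ locally uniformly. Then $\pi_j\to\pi$ and $\nabla W_j\to\nabla W$ locally uniformly, $m_j\to m$ in total variation, and $\mathcal C(V_j)\to\mathcal C(V)$.

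(d) The derivative of $\epsilon\mapsto\mathcal C(V+\epsilon\varphi)$ at zero is

$$
D\mathcal C(V)[\varphi]=-\int g^\top\Gamma B^\top\nabla\varphi(y)\,dm.\tag{6}
$$

*Proof.* (a) Strong convexity of (2) gives, for any two designs and states,

$$
\|\pi_{V'}(x')-\pi(x)\|\le\big\|B^\top\big(\nabla V'(Ax'+B\pi(x))-\nabla V(y(x))\big)\big\|.\tag{7}
$$

So $\pi$ is Lipschitz. The map $Ax\mapsto y(x)$ is a bi-Lipschitz bijection of $\mathcal Y$, with inverse $y\mapsto y-B\Pi(-B^\top\nabla V(y))$. Thus null subsets of $\mathcal Y$ have null preimages under $y(\cdot)$.

For each $y$, the map $r\mapsto B^\top\nabla V(y+Br)$ is strongly monotone and Lipschitz, hence bi-Lipschitz. The theorems of Fubini and Rademacher now show that a.e. $x$ is regular. Expanding (4) to first order, with the remainder controlled by (7), gives (5).

(b) The bound on the states makes $v$ continuous with quadratic growth. Then $\nabla W(y)=-\gamma\int v(y+w)\nabla\nu(w)\,dw$ is continuous with quadratic growth. Finally, $v=q+\frac12\|\pi\|^2+W\circ y$ is locally Lipschitz.

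(c) By (7), $\pi_j\to\pi$ locally uniformly. The trajectories therefore converge on finite horizons, and discounting gives $v_j\to v$ locally uniformly. Part (b) and its formula for $\nabla W$ give the convergence of $\mathcal C(V_j)$ and $\nabla W_j$. The density of $x_{t+1}$ is $\mathbb E\,\nu(\cdot-y(x_t))$, which converges in $L^1$.

(d) Apply (3) to the controller of $V+\epsilon\varphi$ and divide by $\epsilon$. By (7), the integrand vanishes unless $y(x)\in\operatorname{supp}\varphi$, and it is uniformly bounded. It tends to $g^\top d$ a.e., and the measures converge in total variation by (c). ∎

We call $V$ *critical* if (6) vanishes for every test function. Local minimizers are critical.

Every $x_t$ has a density and is therefore almost surely regular. Let $F=A+BK$, and let a subscript $t$ denote evaluation at $x_t$. The closed-loop sensitivity and its discounted mean square are

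$$
M_t=\frac{\partial x_t}{\partial x_0}=F_{t-1}\cdots F_0,\qquad \sigma_t(V)=\gamma^t\,\mathbb E\|M_t\|^2.
$$

An episode applies $u_0,\dots,u_\tau$, where $\tau$ is independent of the trajectory and $\mathbb P(\tau\ge t)=\gamma^t$. Its cost $\sum_{t\le\tau}\big(\frac12\|u_t\|^2+\gamma q(x_{t+1})\big)$ has mean $\mathcal C(V)-\mathbb E q(x_0)$. Backpropagation computes the derivative of this cost in direction $\varphi$:

$$
X(\varphi)=\sum_{t=0}^{\tau}\ell_t,\qquad
\ell_t=u_t^\top(K_t\xi_t+d_t)+\gamma\nabla q(x_{t+1})^\top\xi_{t+1},\tag{8}
$$

where $\xi_0=0$ and $\xi_{t+1}=F_t\xi_t+Bd_t$.

### B. The complete algorithm

We tune an additive correction $p$ to a nominal design $V^0$. The correction lies in the Sobolev space $\mathcal H=H^s(\mathcal Y)$, for an integer $s>2+\frac12\dim\mathcal Y$. Elements of $\mathcal H$ have bounded continuous derivatives up to order two, so (8) is a bounded linear functional on $\mathcal H$.

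**Algorithm 1.** Set $p^0=0$. For $k=0,1,\dots$:

1. Run an independent episode with the design $V^k=V^0+p^k$.
2. Compute the $G^k\in\mathcal H$ that satisfies $\langle G^k,\varphi\rangle_{\mathcal H}=X(\varphi)$ for all $\varphi$.
3. Set $p^{k+1}=p^k-\alpha_kG^k$ if the resulting design lies in $\mathcal V_{\mu,L}$.
4. Otherwise apply a *safeguard*: choose any $p^{k+1}\in\mathcal H$ whose design lies in $\mathcal V_{\mu,L}$, for example by projection.

This is the update of [6], with a function-valued parameter and a random episode length. It uses $A$ and $B$, but not the distribution of the noise or of the initial state.

## V. Convergence analysis

We first describe what a vanishing gradient says about the controller.

**Lemma 2.** A design is critical if and only if $P(x)g(x)=0$ for a.e. $x$. In that case the equality holds for every $x$.

*Proof.* Sufficiency follows from (6). For necessity, set $\|\varphi\|_*=\sup_y\|\nabla\varphi(y)\|/(1+\|y\|^3)$. The integral in (6) is bounded by $C\|\varphi\|_*$, and we use it to extend $D\mathcal C(V)$. By truncation and mollification, $W-V$ is a $\|\cdot\|_*$-limit of test functions. By (P1) and (4), $Pg=PB^\top\nabla(W-V)(y)$. Hence

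$$
-D\mathcal C(V)[W-V]=\int g^\top\Gamma g\,dm\ \ge\ c\,\mathbb E\|P(x_0)g(x_0)\|^2.\tag{9}
$$

At a critical design the left side is zero, so $Pg=0$ a.e.

Now fix $x$. By (P3), $P(x)g(x')=0$ for a.e. $x'$ near $x$. Continuity of $g$ gives $P(x)g(x)=0$. ∎

Criticality thus means stationarity along the active face. It gives no information on whether the right constraints are active. It does, however, determine the curvature of the closed-loop cost.

**Lemma 3.** At a critical design, $\nabla v$ is Lipschitz and $N:=\nabla^2W$ is bounded and continuous. With $H:=\nabla^2v$,

$$
H=\nabla^2q+K^\top K+F^\top N(y(\cdot))F\quad\text{a.e.},\qquad N(y)=\gamma\,\mathbb E H(y+w).\tag{10}
$$

*Proof.* Since $K^\top g=K^\top Pg=0$, differentiating $v$ gives

$$
\nabla v(x)=\nabla q(x)+A^\top\nabla W(y(x))\tag{11}
$$

a.e. The right side is continuous, so $v$ is $C^1$ and (11) holds everywhere. Iterating it gives

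$$
\nabla v(x)=\sum_{t\ge0}\gamma^t(A^\top)^t\,\mathbb E[\nabla q(x_t)\mid x_0=x].
$$

The inputs are bounded, so two trajectories with the same noise satisfy $\|x_t-x'_t\|\le C(1+\|x_0-x'_0\|)$. Hence $\|\nabla v(x)-\nabla v(x')\|\le C(1+\|x-x'\|)$. It follows that

$$
N(y)=-\gamma\int\big(\nabla v(y+w)-\nabla v(y)\big)\nabla\nu(w)^\top dw
$$

is bounded and continuous. By (11), $\nabla v$ is Lipschitz, which gives the second identity in (10).

Differentiating (11) gives $H=\nabla^2q+A^\top NF$ a.e. Near a regular point, $P$ is constant and $Pg\equiv0$, so $P(K+B^\top NF)=0$. Adding $K^\top(K+B^\top NF)=0$ to the expression for $H$ proves the first identity. ∎

The next lemma shows that convexity of $W$ rules out wrongly active constraints. To examine a saturated state, we find another state at which the MPC is free to move in the relevant direction.

**Lemma 4.** A critical design with convex $W$ is optimal.

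*Proof.* Fix $x$. Let $\bar u$ minimize $Q(x,\cdot)$ over $\mathcal U$, set $\bar y=Ax+B\bar u$, and let $\mathcal T$ be the tangent cone of $\mathcal U$ at $\bar u$. For $\epsilon\in(0,1]$, let $r$ minimize

$$
\bar u^\top r+\tfrac\epsilon2\|r\|^2+V(\bar y+Br)\quad\text{over }r\in\mathcal T.
$$

Since $V$ is strongly convex and $B$ is injective, $r$ is bounded uniformly in $\epsilon$. By (P3), we can fix $\epsilon$ such that $\bar u+2\epsilon r\in\mathcal U$.

Set $u'=\bar u+\epsilon r$, $y'=\bar y+Br$ and $\lambda=u'+B^\top\nabla V(y')$. Optimality over the cone gives $\lambda^\top r=0$ and $\lambda^\top r'\ge0$ for all $r'\in\mathcal T$. Hence $\lambda^\top(u-u')\ge0$ for all $u\in\mathcal U$.

By Assumption 1, some $x'$ satisfies $Ax'=y'-Bu'$. The last inequality says that $\pi(x')=u'$ and $y(x')=y'$. Since $u'\pm\epsilon r\in\mathcal U$, we have $r\in\operatorname{range}P(x')$. Lemma 2 and the optimality of $\bar u$ give, respectively,

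$$
r^\top\big(u'+B^\top\nabla W(y')\big)=0,\qquad r^\top\big(\bar u+B^\top\nabla W(\bar y)\big)\ge0.
$$

Subtracting, we obtain

$$
\epsilon\|r\|^2+(y'-\bar y)^\top\big(\nabla W(y')-\nabla W(\bar y)\big)\le0.
$$

Convexity of $W$ forces $r=0$. Then $Ax'=Ax$, so $\pi(x)=\bar u$. As $x$ was arbitrary, every term in (3) is nonnegative. ∎

We can now classify all critical designs.

**Theorem 1.** Under Assumptions 1–3, for each critical design $V$ there are $c,C>0$ and $\kappa\in(0,1)$ such that exactly one of the following holds.

(i) $V$ is optimal, and $\sigma_t(V)\le C(1-\kappa)^t$ for all $t$.

(ii) $V$ is not optimal, and $\sigma_t(V)\ge c(1+\kappa)^t$ for all $t$.

*Proof.* Let $L_H\ge2\mu_q$ bound $\|H\|$, and set $\kappa=\mu_q/L_H$. For a fixed vector $\xi$, define

$$
a_t=\gamma^t\,\mathbb E\big[\|M_t\xi\|^2\mid x_0\big],\qquad
h_t=\gamma^t\,\mathbb E\big[\xi^\top M_t^\top H(x_t)M_t\xi\mid x_0\big].
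$$

By (10), almost surely $h_{t+1}\le h_t-\mu_qa_t$ and $|h_t|\le L_Ha_t$. Thus $h_{t+1}\le h_t-\kappa|h_t|$.

If $V$ is optimal, then $N\succeq0$, so $H\succeq\mu_qI$. Therefore $\mu_qa_t\le h_t\le(1-\kappa)^tL_H\|\xi\|^2$. Summing over a basis proves (i).

If $V$ is not optimal, then $W$ is not convex by Lemma 4. By the second identity in (10), some $\xi$ has $h_0<0$ with positive probability. On that event, $L_Ha_t\ge-h_t\ge(1+\kappa)^t|h_0|$, which proves (ii). ∎

The analysis of Algorithm 1 needs one more assumption.

**Assumption 4.** The design $V^0\in\mathcal V_{\mu,L}$ is $C^2$ outside a closed null subset of $\mathcal Y$. The stepsizes are deterministic, lie in $(0,1]$, and satisfy $\alpha_k=k^{-1/2+o(1)}$.

Piecewise quadratic designs qualify. So does $\alpha_k=1/(\sqrt{k+3}\,\log(k+3))$, which also meets the conditions $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$ used in [6].

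Let $\mathcal W=\{V\in\mathcal V_{\mu,L}:V-V^0\in C^2\}$. We give it the topology of locally uniform convergence of $V-V^0$ and its first two derivatives. Limits need not lie in $V^0+\mathcal H$.

**Theorem 2.** Under Assumptions 1–4, every non-optimal $\bar V\in\mathcal W$ has a neighborhood $\mathcal N$ such that

$$
\mathbb P\big(\text{for all large }k,\ V^k\in\mathcal N\text{ and the safeguard does not act}\big)=0.
$$

Consequently, almost surely, if $V^k$ converges in $\mathcal W$ and the safeguard acts finitely often, then the limit is optimal among all causal controllers.

*Proof.* See Appendix A. ∎

## VI. Special cases and extensions

### A. A spurious local minimizer

Alternative (ii) of Theorem 1 does occur, and not only at saddle points.

**Theorem 3.** For every $\gamma\in(0,1)$ there is an instance of Assumptions 1–3, with four states and two inputs, that has a non-optimal $C^2$ design $V$ with the following property. For some $\varrho>0$,

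$$
\mathcal C(V')\ge\mathcal C(V)\quad\text{for all }V'\in\mathcal V\text{ with }\sup\|\nabla V'-\nabla V\|\le\varrho.
$$

*Proof.* See Appendix B. ∎

In this example $W$ is concave on a short interval. One input is saturated there, so the gradient cannot correct it. The other input closes a loop that shortens and steepens the concave piece, and the noise restores its width. The defect in $W$ thereby reproduces itself.

Exact gradient descent started at this design never moves, whereas Theorem 2 applies to Algorithm 1. The escape relies on rare large gradients, so the proof does not cover clipped updates.

### B. Finitely many parameters

Theorem 1 has an approximate version that involves only finitely many derivatives and sensitivities. Let $(\varphi_i)_{i\ge1}$ be a sequence of test functions that is $\|\cdot\|_*$-dense among all test functions.

**Corollary 1.** Under Assumptions 1–3, for all $\mu,L,S,\epsilon>0$ there is an integer $j$ with the following property. If $V\in\mathcal V_{\mu,L}$ satisfies

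$$
|D\mathcal C(V)[\varphi_i]|\le1/j\quad(i\le j),\qquad \sigma_t(V)\le S\quad(t\le j),
$$

then $\mathcal C(V)\le\mathcal C^\star+\epsilon$.

*Proof.* Otherwise there is a counterexample $V_j$ for every $j$. Normalize $V_j(0)=0$ and pass to a subsequence along which $\nabla V_j\to\nabla V$ locally uniformly, with $V\in\mathcal V_{\mu,L}$. By Lemma 1(c), $\mathcal C(V)\ge\mathcal C^\star+\epsilon$.

By Lemma 1(b,c), $W_j-V_j\to W-V$ in $\|\cdot\|_*$. The functionals $D\mathcal C(V_j)$ are uniformly bounded in this norm and tend to zero at each $\varphi_i$. Hence (9) gives $\mathbb E\|P_j(x_0)g_j(x_0)\|^2\to0$. By (P3), $\|Pg\|\le\liminf_j\|P_jg_j\|$ pointwise. Fatou's lemma and Lemma 2 show that $V$ is critical.

For fixed $t$ and fixed noise, the maps $x_0\mapsto x_t$ are uniformly Lipschitz and converge locally uniformly. Their Jacobians therefore converge weakly, and lower semicontinuity gives $\sigma_t(V)\le S$. This holds for all $t$, which contradicts Theorem 1(ii). ∎

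The derivative condition holds at any interior critical point of the family $V^0+\sum_{i\le j}p_i\varphi_i$. The proof gives no estimate of $j$.

## VII. Conclusion

For the linear problems considered here, closed-loop sensitivities decide whether a critical MPC design is optimal. Spurious local minimizers exist, but each of them produces heavy-tailed gradients that prevent Algorithm 1 from settling there without repeated safeguarding.

We have not shown that the algorithm converges, or that its safeguard eventually stops acting. The results also do not cover small families of quadratic weights, hard state constraints or nonlinear plants. Combining Theorem 2 with the recursive identification of [6] remains open.

## References

[1] S. Gros and M. Zanon, "Data-driven economic NMPC using reinforcement learning," *IEEE Trans. Autom. Control*, 2020.

[2] B. Amos, I. Jimenez, J. Sacks, B. Boots, and J. Z. Kolter, "Differentiable MPC for end-to-end planning and control," *NeurIPS*, 2018.

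[3] A. Agrawal, S. Barratt, S. Boyd, and B. Stellato, "Learning convex optimization control policies," *L4DC*, 2020.

[4] R. Zuliani, E. C. Balta, and J. Lygeros, "BP-MPC: Optimizing the closed-loop performance of MPC using backpropagation," *IEEE Trans. Autom. Control*, 2025.

[5] R. Zuliani, E. C. Balta, and J. Lygeros, "Policy optimization for unknown systems using differentiable model predictive control," arXiv:2511.11308.

[6] R. Zuliani, E. C. Balta, and J. Lygeros, "Policy optimization with differentiable MPC: Convergence analysis under uncertainty," arXiv:2601.01940.

[7] "DiffOP: Reinforcement learning of optimization-based control policies via implicit policy gradients," arXiv:2411.07484.

[8] C. Koepele, K. Wallington, G. Mavromatidis, and J. Lygeros, "Energy system device sizing under closed-loop operation with imperfect forecasts," arXiv:2611.16699.

[9] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

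[10] J. Bhandari and D. Russo, "Global optimality guarantees for policy gradient methods," arXiv:1906.01786.

[11] G. Veviurko, W. Böhmer, and M. de Weerdt, "You shall pass: Dealing with the zero-gradient problem in predict and optimize for convex optimization," arXiv:2307.16304.

[12] P. Parmas, C. E. Rasmussen, J. Peters, and K. Doya, "PIPPS: Flexible model-based policy search robust to the curse of chaos," *ICML*, 2018.

[13] H. J. T. Suh, M. Simchowitz, K. Zhang, and R. Tedrake, "Do differentiable simulators give better policy gradients?" *ICML*, 2022.

[14] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford Univ. Press, 1995.

[15] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, 1990.

[16] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, 1973.

[17] U. Şimşekli, L. Sagun, and M. Gürbüzbalaban, "A tail-index analysis of stochastic gradient noise in deep neural networks," *ICML*, 2019.

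[18] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge Univ. Press, 2019.

[19] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," *ICML*, 2002.

## Appendix

### A. Proof of Theorem 2

The estimator (8) is not known to have a finite mean, so we work with stopping times.

Let $\mathcal F_t=\sigma(x_0,w_0,\dots,w_{t-1})$, and note that $\xi_{t+1}$ is $\mathcal F_t$-measurable. For a design $V$, a test function $\varphi$ and $R\ge1$, define

$$
T=\min\{t:\|\xi_{t+1}\|>R\},\qquad
\rho_V(R)=\mathbb P(T\le\tau)=\mathbb E\gamma^T,\qquad
X^R=\sum_{t\le\tau,\ t<T}\ell_t.
$$

Here $\gamma^\infty=0$. We have $\|\xi_{t+1}\|\le C(1+\|\xi_t\|)$, and $X^R=X$ unless $T\le\tau$.

**Lemma 5.** For each $\varphi$ there are $c_*\in(0,1]$ and $C$ such that, for all $V\in\mathcal V_{\mu,L}$ and $R\ge1$:

(a) $\mathbb P(|X|>c_*R)\ge\frac{1-\gamma}2\rho_V(R)$;

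(b) $|X^R|\le CR(\tau+1)$ and $|\mathbb EX^R-D\mathcal C(V)[\varphi]|\le CR\rho_V(R)$.

*Proof.* (a) On $\{\tau=T=t\}$, the variable $X$ is an $\mathcal F_t$-measurable term plus $\gamma\nabla q(y_t+w_t)^\top\xi_{t+1}$. As a function of $w_t$, it increases at rate at least $\gamma\mu_qR$ along every line parallel to $\xi_{t+1}$. So $\{|X|\le c_*R\}$ meets each such line in a set of length at most $2c_*/(\gamma\mu_q)$.

Since $\nu$ is bounded with compact support, this event has conditional probability at most $1/2$ for small $c_*$. Finally, $\mathbb P(\tau=T)=(1-\gamma)\rho_V(R)$.

(b) The vectors $d_t$ and $\xi_{t+1}$ vanish until $y_t$ first enters $\operatorname{supp}\varphi$. All later states lie in a compact set that does not depend on $V$. Thus $|g_t^\top d_t|\le C$ for all $t$, and $|\ell_t|\le CR$ for $t<T$. This proves the first bound.

Let $e=\nabla v-\nabla q=K^\top\pi+F^\top\nabla W(y)$. For the same reason, $|e_t^\top\xi_t|\le C\|\xi_t\|$. Using $\nabla W=\gamma\mathbb E\nabla v(\cdot+w)$, we obtain

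$$
\mathbb E[\ell_t+\gamma e_{t+1}^\top\xi_{t+1}\mid\mathcal F_t]
=u_t^\top(K_t\xi_t+d_t)+\nabla W(y_t)^\top\xi_{t+1}
=e_t^\top\xi_t+g_t^\top d_t.
$$

Multiplying by $\gamma^t\mathbf 1_{\{t<T\}}$, taking expectations and summing gives

$$
\mathbb EX^R=D\mathcal C(V)[\varphi]-\mathbb E\sum_{t\ge T}\gamma^tg_t^\top d_t-\mathbb E\big[\gamma^Te_T^\top\xi_T\big].
$$

Since $\|\xi_T\|\le R$, each of the last two terms is at most $CR\rho_V(R)$ in absolute value. ∎

We record a continuity property. Fix $\bar V\in\mathcal W$. Almost every $x$ is regular for $\bar V$ and such that $\bar V$ is $C^2$ near $y(x)$. Call these points *good*. By (5) and (7), the quantities $y$, $\Gamma$ and $F$ are jointly continuous in the design and the state at $(\bar V,x)$ for every good $x$. By (6), Lemma 1(c) and bounded convergence, $V\mapsto D\mathcal C(V)[\varphi]$ is then continuous on $\mathcal W$.

**Lemma 6.** Let $\bar V\in\mathcal W$ be critical and not optimal. There are a test function $\varphi$, a neighborhood $\mathcal N$ of $\bar V$ and constants $c,\eta,R_0>0$ such that

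$$
\rho_V(R)\ge cR^{-2+\eta}\qquad\text{for all }V\in\mathcal N,\ R\ge R_0.
$$

*Proof.* Let $N$ be the Hessian of Lemma 3 at $\bar V$, and set $\beta(y,\xi)=-\xi^\top N(y)\xi$. Under $\bar V$, with $x=y+w$, equation (10) gives

$$
\gamma\,\mathbb E\,\beta\big(y(x),F(x)\xi\big)\ge\beta(y,\xi)+\gamma\mu_q\|\xi\|^2.\tag{12}
$$

*Step 1: a robust version of (12).* By continuity at good points and bounded convergence, $F_V^\top N(y_V)F_V$ converges in $L^1_{\rm loc}$ as $V\to\bar V$. Since $\nu$ is bounded, (12) holds with $\mu_q/2$ in place of $\mu_q$, for $y$ in any given compact set and all $V$ near $\bar V$.

If $\sup\|\nabla\varphi\|\le1$, adding $Bd$ to the second argument changes $\beta$ by at most $C(1+\|\xi\|)$. By Young's inequality,

$$
\gamma\,\mathbb E\,\beta\big(y_V(x),F_V(x)\xi+Bd_V(x)\big)\ge\beta(y,\xi)+\tfrac14\gamma\mu_q\|\xi\|^2-C_0.
$$

The constant $C_0$ depends on neither $\varphi$ nor the compact set, because $N$ and $F_V$ are globally bounded. Define

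$$
Z_t=\gamma^t\Big(\beta(y_t,\xi_{t+1})-\frac{C_0}{1-\gamma}\Big),\qquad \kappa'=\frac{\gamma\mu_q}{4\sup\|N\|}.
$$

While $y_t$ is in the compact set, we then have

$$
\mathbb E[Z_{t+1}\mid\mathcal F_t]\ge Z_t+\kappa'\max\{Z_t,0\}.\tag{13}
$$

*Step 2: making $Z_t$ positive.* Work under $\bar V$, and let $\Phi_t=F_t\cdots F_1BP_0$. We claim that for every $C_1$ there is a $t_1$ such that $\max_{\|r\|=1}\beta(y_{t_1},\Phi_{t_1}r)>C_1$ with positive probability.

Suppose not. Summing (12) then gives $\sum_t\gamma^t\mathbb E[\|\Phi_t\|^2\mid x_0]\le C$ for a.e. $x_0$. Since $F_s=A+BP_sK_s$,

$$
M_{t+1}=A^{t+1}+\sum_{s=0}^t\big(F_t\cdots F_{s+1}BP_s\big)K_sA^s.
$$

The Markov property and Minkowski's inequality give

$$
\Big(\sum_t\gamma^t\mathbb E\|M_{t+1}\|^2\Big)^{1/2}\le C+C\sum_s\|A^s\|<\infty.
$$

This contradicts Theorem 1(ii) and proves the claim.

For given $C_1$, choose a path in the support of $(x_0,w_0,\dots,w_{t_1-1})$ and a unit vector $r$ that satisfy the claim. We may assume that $x_0,\dots,x_{t_1}$ are good and that $y_s\ne y_0$ for $1\le s\le t_1$, since both properties hold almost surely.

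Choose a test function $\varphi$ that vanishes near $y_1,\dots,y_{t_1}$ and satisfies

$$
\sup\|\nabla\varphi\|\le1,\qquad d_0=c_1P_0r.
$$

A linear function vanishing at $y_0$, multiplied by a narrow bump, achieves this. The constant $c_1>0$ can be taken independent of the path and of $C_1$, because $\Gamma_0\succeq cP_0$ and $B^\top$ maps $\mathcal Y$ onto $\mathbb R^{n_u}$.

On this path $\xi_{t_1+1}=c_1\Phi_{t_1}r$, so $Z_{t_1}>\gamma^{t_1}$ if $C_1$ is large enough. By continuity, this inequality holds for all $V$ near $\bar V$ on a fixed event $E\in\mathcal F_{t_1}$ of positive probability on which $x_0$ is bounded. On $E$, all $y_t$ lie in one compact set. Choose $\mathcal N$ so that Step 1 also applies to this set.

*Step 3: optional stopping.* Since $\|\xi_{t+1}\|\le C^{t+1}$, there is $c_2>0$ such that, for large $R$,

$$
T>t_R:=\lfloor c_2\log R\rfloor\ge t_1.
$$

By (13), for $t\ge t_R$ and $\eta=c_2\log(1+\kappa')$,

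$$
\mathbb E[Z_{t\wedge T}\mathbf 1_E]\ge\mathbb E[Z_{t_R}\mathbf 1_E]\ge(1+\kappa')^{t_R-t_1}\gamma^{t_1}\mathbb P(E)\ge cR^\eta.
$$

On the other hand, $Z_{t\wedge T}\le CR^2\gamma^{t\wedge T}$. Letting $t\to\infty$ gives $\mathbb E\gamma^T\ge cR^{-2+\eta}$. ∎

*Proof of Theorem 2.* If $\bar V$ is critical, take $\varphi$ and $\mathcal N$ from Lemma 6. Otherwise choose them so that $D\mathcal C(V)[\varphi]\ge c>0$ on $\mathcal N$.

Integration by parts gives $\langle p,\varphi\rangle_{\mathcal H}=\int p\tilde\varphi$ for a test function $\tilde\varphi$. Shrink $\mathcal N$ so that $\int(V-V^0)\tilde\varphi$ varies by at most $c_*$ on it.

Let $\mathcal B$ be the event in the theorem. Write $X_k$ for $X(\varphi)$ in episode $k$, and $\mathbb P_k$ and $\mathbb E_k$ for conditioning on earlier episodes. In episode $k$ use the level $R=1/\alpha_k$, and set

$$
E_k=\{T\le\tau\}\cup\{\alpha_k|X_k|>c_*\}.
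$$

On $\mathcal B$, the partial sums of $\alpha_kX_k$ are bounded, and eventually $\alpha_k|X_k|\le c_*$. By (M1) and Lemma 5(a),

$$
\sum_k\mathbb P_k(E_k)<\infty\quad\text{almost surely on }\mathcal B.\tag{14}
$$

*Case 1: $\bar V$ is critical.* On $\mathcal B$, Lemma 6 gives $\mathbb P_k(E_k)\ge c\alpha_k^{2-\eta}$ for large $k$. By Assumption 4 this is not summable, so $\mathbb P(\mathcal B)=0$.

*Case 2: $\bar V$ is not critical.* Let $Y_k=\alpha_kX_k\mathbf 1_{E_k^c}$, so that $|Y_k|\le1$. By Lemma 5(b),

$$
\big|\mathbb E_kY_k-\alpha_kD\mathcal C(V^k)[\varphi]\big|
\le C\,\mathbb E_k[(\tau+1)\mathbf 1_{E_k}]
\le C\log(k+2)\,\mathbb P_k(E_k)+\frac{C}{(k+1)^2}.
$$

The last step splits the expectation at $\tau=C\log(k+2)$.

By (14), almost surely on $\mathcal B$ these errors sum to $O(\log j)$ over $k\le j$. Since $\sum_{k\le j}\alpha_k=j^{1/2+o(1)}$, we get $\sum_k\mathbb E_kY_k=+\infty$. By (14) and (M1), only finitely many $E_k$ occur, so the partial sums of $Y_k$ are bounded. The martingale $\sum_k(Y_k-\mathbb E_kY_k)$ therefore tends to $-\infty$ almost surely on $\mathcal B$. By (M2), $\mathbb P(\mathcal B)=0$.

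Finally, $\mathcal W$ is separable and metrizable, so countably many of these neighborhoods cover all non-optimal designs. This proves the second statement. ∎

### B. Proof of Theorem 3

We prescribe a nonconvex function $W$ and then find a convex stage cost that generates it. Constants in this subsection are fixed, and inequalities between second derivatives hold a.e.

Set $b=16/\gamma^2$ and $c_0=4b^2$. For $\epsilon>0$, define

$$
n=\frac1\epsilon,\quad \delta=\frac\epsilon2,\quad h=4b\epsilon,\quad M=\frac{n+2}{\delta},\quad \Lambda=1+b^2(M+1).
$$

Fix $\epsilon$ so small that $n\ge1+b^2(2+c_0)$ and $c_0h\le1$. Then $M\ge2n$ and $3bh+h+\delta\le1$.

The state is $x=(a,s,r,d)$, the input is $(u_a,u_r)\in[-2,2]\times[-1,0]$, and

$$
a^+=d+u_a+w_a,\qquad s^+=-br+w_s,\qquad r^+=a+u_r+w_r,\qquad d^+=w_d.
$$

The matrix $A$ is nilpotent, and $\mathcal Y=\{d=0\}$ contains the range of $B$.

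Let $\nu_l(z)=\max\{l-|z|,0\}/l^2$. The noise components are independent. The component $w_a$ has density $\nu_h$, and the other three have density $\nu_\delta$. Take $x_0$ standard Gaussian. Assumptions 1 and 2 then hold.

*Step 1: the input $u_r$.* Define

$$
\chi=c_0\text{ on }[-3h,-\epsilon),\qquad \chi=-n\text{ on }[-\epsilon,\epsilon],\qquad \chi=\Lambda\text{ elsewhere}.
$$

Let $\omega_0\in C^{1,1}$ satisfy $\omega_0''=\chi/\gamma$, and set $\omega=\gamma\mathbb E\,\omega_0(\cdot+w_r)$.

On $[\delta,3\delta]$, the function $\omega''$ increases continuously from $-n$ to $\Lambda$, and it equals $\Lambda$ afterwards. Let $r_0<r_1$ be the points of this interval where $\omega''$ equals $\frac12$ and $1$. Choose the affine part of $\omega_0$ so that $\omega'(r_1)=0$. Let $V_2\in C^2$ equal $\omega$ on $[r_0,\infty)$ and satisfy $V_2''=\frac12$ to the left of $r_0$.

Let $u_r(z)$ minimize $\frac12u^2+V_2(z+u)$ over $[-1,0]$, and set

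$$
\psi(z)=\tfrac12u_r(z)^2+\omega(z+u_r(z)).
$$

For $z\le r_1$ we have $u_r=0$ and $\psi=\omega$. For $z\ge r_1$ we have $z+u_r\ge r_1$, so $\psi$ is the value of this minimization. On $(r_1,1]$ the input is unsaturated, and $\psi''=\omega''/(1+\omega'')<1$, with $\omega''$ evaluated at $z+u_r$. Thus $\psi\in C^{1,1}$, $\psi''\ge-n$, and

$$
\psi''\le c_0\text{ on }[-2h,-\delta],\qquad
\psi''=-n\text{ on }[-\delta,\delta],\qquad
\psi''\le1\text{ on }[\delta,1].\tag{15}
$$

Since $\psi'(r_1)=0$ and $c_0\le n$, we also have $|\psi'|\le n$ on $[-2h,1]$.

*Step 2: smoothing by the noise.* Let $f=\gamma\mathbb E\,\psi(\cdot+w_a)$, so that $f''\ge-n$. We claim that

$$
f''(a)\le c_0-\frac{\gamma n}{8b}\quad(|a|\le b\epsilon+\delta),\qquad
f''(a)\le1\quad(\delta\le a\le1-h).\tag{16}
$$

The integral of $\psi''$ over $[-\delta,\delta]$ is $-1$. In the first case, $\nu_h(a-z)\ge1/(2h)=n/(8b)$ for $|z|\le\delta$, and (15) gives the bound.

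In the second case, $\nu_h(a-z)$ is at least $\nu_h(a+\delta)$ for $|z|\le\delta$ and at most $\nu_h(a+\delta)$ for $z\le-\delta$. Hence $f''(a)/\gamma\le1+(c_0h-1)\nu_h(a+\delta)\le1$.

*Step 3: the input $u_a$.* Define

$$
W_1(a,s)=\tfrac M2(a-s)^2+\tfrac\gamma2s^2+f(a),\qquad
\Psi(z,s)=\min_{|u|\le2}\ \tfrac12u^2+W_1(z+u,s).
$$

The minimization is strongly convex because $M\ge2n$. So $\Psi\in C^{1,1}$ and $\partial_s^2\Psi\le M+1$. Where the minimizer $a=z+u$ is unsaturated,

$$
\partial_s^2\Psi=\gamma+\frac{M(1+f''(a))}{M+1+f''(a)}\le2+f''(a).\tag{17}
$$

Let $|z|\le\delta$ and $-b\epsilon\le s\le3bh$. At $a=s\pm\delta$ we have $|a-z+f'(a)|\le n+1<M\delta$. The derivative $a-z+M(a-s)+f'(a)$ therefore changes sign between these two points. Hence the minimizer satisfies $|a-s|\le\delta$ and is unsaturated.

*Step 4: the stage cost.* Define

$$
q_r(r)=\omega_0(r)-\mathbb E\,\Psi(w_d,-br),\qquad
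q(x)=\tfrac M{2\gamma}(a-s)^2+\tfrac12s^2+q_r(r)+\tfrac12d^2.
$$

The gradient of $q$ is Lipschitz. By (16), (17) and Step 3,

$$
q_r''\ge
\begin{cases}
-n/\gamma-b^2(2+c_0)+\gamma bn/8=n/\gamma-b^2(2+c_0), & |r|\le\epsilon,\\[2pt]
c_0-3b^2, & -3h\le r<-\epsilon,\\[2pt]
\Lambda-b^2(M+1), & \text{otherwise}.
\end{cases}
$$

Each bound is at least $1$, so Assumption 3 holds.

*Step 5: the design is not optimal.* Let

$$
V(a,s,r)=W_1(a,s)+Ms^2+V_2(r).
$$

Its Hessian is bounded and continuous, and the block in $(a,s)$ dominates $M\left[\begin{smallmatrix}1/2&-1\\-1&3\end{smallmatrix}\right]\succ0$. Thus $V\in\mathcal V$. The term $Ms^2$ does not affect the minimizer, so the controller consists of the two inputs above.

Let $\tilde v(x)=q(x)+\Psi(d,-br)+\psi(a)$. By construction,

$$
\tilde v(x)=q(x)+\tfrac12\|\pi(x)\|^2+(W_1+\omega)(y(x)).
$$

For $y=(a,s,r,0)$, the definitions of $f$, $\omega$ and $q_r$ give

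$$
\gamma\,\mathbb E\,\tilde v(y+w)=W_1(a,s)+\omega(r)+\text{const}.
$$

Iterating these two relations shows that $v-\tilde v$ is constant. Hence $W=W_1+\omega+\text{const}$ on $\mathcal Y$. Since $\omega''(0)=-n$, the function $W$ is not convex, and $V$ is not optimal.

*Step 6: the design is a local minimizer.* Let $\varrho=(r_1-r_0)/3$, and let $V'\in\mathcal V$ satisfy $\sup\|\nabla V'-\nabla V\|\le\varrho$. Fix $x$, and write $u=\pi(x)$ and $u'=\pi_{V'}(x)$.

By its optimality condition, $u'$ solves (2) for $V$ with an added linear term of norm at most $\varrho$. In particular, $|u'_r-u_r|\le\varrho$. Both this problem and $Q(x,\cdot)$ separate over the two inputs, and $u_a$ globally minimizes its part of $Q$.

If $u'_r\ne u_r$, then one of the two is negative. Its predicted coordinate $r$ satisfies $V_2'(r)\ge-\varrho$, and so $r\ge r_1-2\varrho$. Both predicted coordinates therefore lie in $[r_0,\infty)$, where $\omega=V_2$. Since $u_r$ minimizes the MPC objective, $u'_r$ cannot lower the second part of $Q$ either.

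Thus $Q(x,u')\ge Q(x,u)$ for every $x$, and (3) gives $\mathcal C(V')\ge\mathcal C(V)$. ∎
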